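# How Often Must the Drone Fly? Sampling Thresholds for Multi-Robot Coverage of Unknown Spatial Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much dedicated exploration is needed by robots that cover a confidence bound of an unknown Gaussian Process density. The Prediction-Correction Coverage algorithm uses a drone that samples the most uncertain location at every step, and it has been suggested that this drone is dispensable. We let the drone fly only $m_t$ times in the first $t$ steps. As in the original analysis, the hyper-parameters are known and the robots minimize the surrogate cost globally. On a finite domain with more sites than robots and any positive definite kernel, the threshold is $\log t$. Almost surely, the total regret is finite if $m_t/\log t\to\infty$, whereas if $m_t/\log t\to0$, and in particular without a drone, all robots end up on vertices of the convex hull of the domain. The reason is that no robot measures a value that enters the team's current cost, so an optimistic cost goes uncorrected. On a convex planar domain with a Matérn kernel of smoothness $\nu$ and a positive density, almost surely the instantaneous regret vanishes if and only if $m_t/(\log t)^{1+1/\nu}\to\infty$. At the critical rate, a team that settles covers the true density minus an explicit constant.**

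## I. INTRODUCTION

In coverage control, robots position themselves to minimize a cost weighted by a density function [2]. An unknown density must be learned along the way, using basis functions [3] or Gaussian Processes [4], [5]. The Prediction-Correction Coverage (PCC) algorithm of Benevento et al. [1] sends the robots to an optimal configuration for a lower confidence bound of the density, while an additional drone samples the location of largest variance. Its regret is of order $\sqrt T$ up to logarithms for the squared-exponential kernel. According to [1, Sec. IV-A], the drone only serves the proof, and its step can be omitted without loss.

Two lines of work are closest to ours. The first builds exploration into the motion of the team, through random switching [5], scheduled epochs with expected regret $O(T^{2/3}\log^3T)$ relative to locally optimal partitions [6], or a pull toward the most uncertain point of each Voronoi cell [7], [8]. These works show that particular amounts of exploration suffice. The second concerns the limits of optimism. For footprint-based coverage, an optimistic team that samples only its own positions may stop exploring, and uncertainty sampling inside the footprint restores guarantees [9]; see also [10]. Optimism can likewise fail in partial monitoring, where observations and losses are decoupled [11]. To our knowledge, no earlier work identifies the amount of exploration that PCC requires, or what the team does when it receives less.

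In this paper, we ask how often the drone must fly. On a discrete domain, under the assumptions of the regret theorem of [1], the answer is of order $\log t$ times in $t$ steps. With fewer flights, failure has probability one and takes an extreme form: the robots retreat to the corners. This does not affect the theorem of [1], but it shows that the drone's samples cannot be omitted from it. On a continuous domain with a Matérn kernel, we give a necessary and sufficient condition on the flight schedule for convergence to optimal coverage. The condition holds for either sign of the confidence term, and a version of it holds without global optimization.

Section II sets up the coverage problem, and Section III collects estimates for the posterior variance. Section IV describes the algorithm and proves the thresholds. Section V gives examples and states what remains open.

## II. PRELIMINARIES

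We consider $n$ robots in a domain $\mathcal D\subset\mathbb R^2$ of diameter $\Delta$, in one of two settings.

- In the *discrete setting*, $\mathcal D$ is a set of $N>n$ sites with minimum spacing $d$, and integrals are sums.
- In the *continuous setting*, $\mathcal D$ is compact and convex with nonempty interior, and $|\cdot|$ applied to a set denotes area.

For $\mathbf x\in\mathcal D^n$ and a function $f$ of any sign, the locational cost is

$$\ell(f,\mathbf x)\triangleq\int_{\mathcal D}\min_i|q-x_i|^2f(q)\,dq .$$

Location problems with signed weights are studied in [12]. We will use the bounds

$$|\ell(f,\mathbf x)|\le\Delta^2\|f\|_1,\qquad |\ell(f,\mathbf x)-\ell(f,\mathbf x')|\le2\Delta\|f\|_1\operatorname{dist}(\mathbf x,\mathbf x'),\tag{1}$$

where $\operatorname{dist}(\mathbf x,\mathbf x')$ is $\max_i|x_i-x_i'|$ minimized over relabelings. Convergence of configurations refers to this distance.

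In the continuous setting, let $\Omega$ be the set of configurations of $n$ distinct interior points, and let $\mathcal V_i$ be the Voronoi cells in $\mathcal D$. On $\Omega$,

$$\nabla_{x_i}\ell(f,\mathbf x)=2\int_{\mathcal V_i}(x_i-q)f(q)\,dq,$$

which is jointly continuous in $(f,\mathbf x)\in L^1\times\Omega$. We call $\mathbf x\in\Omega$ a *centroidal Voronoi tessellation* (CVT) of $f$ if $\nabla\ell(f,\mathbf x)=0$. The equilibria in $\Omega$ of the control law of [2] are CVTs.

A sample at $z$ returns $\phi(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. If the team occupies $\mathbf x_t$ at step $t$, its regret is

$$r_t\triangleq\ell(\phi,\mathbf x_t)-\min_{\mathbf x}\ell(\phi,\mathbf x),\qquad R_T\triangleq\sum_{t=1}^Tr_t .$$

The letters $c,C$ denote positive constants that may change from line to line.

## III. BAYESIAN MODEL AND POSTERIOR VARIANCE

The density $\phi$ is a Gaussian Process with known continuous mean and known covariance $k$, where $k(q,q)\le1$. Probabilities refer to both $\phi$ and the noise, and $\phi>0$ is assumed only where stated. After step $t$, the data generate a $\sigma$-field $\mathcal F_t$. The posterior has mean $\mu_t$, covariance $k_t$ and standard deviation $s_t(q)\triangleq\sqrt{k_t(q,q)}$. We write $S_t\triangleq\max_qs_t(q)$, which is non-increasing.

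**Lemma III.1** ([13, Prop. 2.9]). *For a Gaussian Process with continuous paths on a compact metric space, sampled at locations chosen from past data, $\mu_t$ and $k_t$ almost surely converge uniformly. Their limits are the mean and covariance of the conditional law of $\phi$ given $\mathcal F_\infty$, and this law is Gaussian.*

Hence, almost surely, $M\triangleq\sup_t\|\mu_t\|_1<\infty$, and $\mu_t\to\phi$ uniformly whenever $S_t\to0$.

In the discrete setting, the prior covariance matrix $K$ is any positive definite matrix, and $P\triangleq K^{-1}$.

**Lemma III.2.** *Let $\Sigma$ be a posterior covariance matrix, $s$ its standard deviation, and $S=\max s$. Let $\Sigma',s'$ be their values after one more sample at $z$. If site $q$ has been sampled $j$ times, then*

$$(P_{qq}+j/\sigma^2)^{-1}\le s(q)^2\le\sigma^2/j,\tag{2}$$

$$s'(q)\ge c\,s(q),\qquad s(q)-s'(q)\le S^3/\sigma^2,\tag{3}$$

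$$s(q)-s'(q)\le CS\,(\operatorname{tr}\Sigma-\operatorname{tr}\Sigma')\quad\text{if }q\ne z.\tag{4}$$

*Proof:* We have $\Sigma^{-1}=P+\Lambda$, where $\Lambda$ is diagonal with $\Lambda_{qq}=j/\sigma^2$. This gives (2). With $u\triangleq\Sigma e_z$,

$$s(q)^2-s'(q)^2=\frac{u(q)^2}{\sigma^2+s(z)^2},\qquad \operatorname{tr}\Sigma-\operatorname{tr}\Sigma'=\frac{\|u\|_2^2}{\sigma^2+s(z)^2}.$$

Then (3) follows from $|u(q)|\le s(q)s(z)$ and $s-s'\le(s^2-s'^2)/s$. For $q\ne z$, row $q$ of $(P+\Lambda)u=e_z$, together with (2), gives $|u(q)|\le\|P\|\,\|u\|_2\,s(q)^2$. This yields (4). ∎

In the continuous setting, $k$ is the Matérn kernel with smoothness $\nu>0$, whose Fourier transform is

$$\hat k(\xi)=A(\tau^{-2}+|\xi|^2)^{-(\nu+1)},\qquad A=4\pi\nu\tau^{-2\nu}.$$

Its reproducing kernel Hilbert space $H$ is the Sobolev space $H^{\nu+1}(\mathbb R^2)$, with $\|f\|_H^2=(2\pi)^{-2}\int|\hat f|^2/\hat k$. For a positive measure $\lambda$, define

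$$v_\lambda(q)\triangleq\sup_{f\in H}\frac{f(q)^2}{\|f\|_H^2+\int f^2d\lambda}=\sup_{f\in H}\Big(2f(q)-\|f\|_H^2-\int f^2d\lambda\Big).\tag{5}$$

If $\lambda=\sigma^{-2}\sum_j\delta_{z_j}$, then $v_\lambda$ is the posterior variance after sampling at the $z_j$. If $\lambda$ is $p$ times Lebesgue measure on $\mathbb R^2$, then $v_\lambda$ is the constant

$$\bar v(p)=\frac1{(2\pi)^2}\int\frac{d\xi}{\hat k^{-1}+p}\sim c_\nu p^{-\theta}\qquad(p\to\infty),$$

where

$$\theta\triangleq\frac\nu{\nu+1},\qquad c_\nu\triangleq\frac1{(2\pi)^2}\int\frac{d\xi}{A^{-1}|\xi|^{2\nu+2}+1}=\frac{A^{1/(\nu+1)}}{4(\nu+1)\sin\frac{\pi}{\nu+1}} .$$

This is the equivalent-kernel calculation of [14, Ch. 7]. For finite $\lambda$, we also set

$$F(\lambda)\triangleq\log\det\Big(I+\int k(\cdot,z)\otimes k(\cdot,z)\,d\lambda(z)\Big).$$

The function $F$ is concave, and its derivative in a direction $\lambda'$ is $\int v_\lambda\,d\lambda'$. For a sequence of samples, $F$ is twice the information gain, that is, the sum of the terms $\log(1+\sigma^{-2}v)$, where $v$ is the variance at each location just before it is sampled [15].

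The next lemma is only a tool, and we claim no novelty for it. Its first part uses the tangent-plane argument of optimal design [16].

**Lemma III.3.** *The following bounds hold as $p\to\infty$, uniformly in $\lambda$.*

*(i) If $\lambda$ is supported in $\mathcal D$ and has mass $p|\mathcal D|$, then $F(\lambda)\le(1+o(1))\,c_\nu|\mathcal D|\,p^{1-\theta}/(1-\theta)$.*

*(ii) Fix a compact set $E$ of positive area and an open set $U\supset E$. If $\lambda(U)\le p|E|$, then $\int_Ev_\lambda\ge(1-o(1))\,c_\nu|E|\,p^{-\theta}$.*

*Proof:* (i) Let $G\supset\mathcal D$ be bounded, open and convex, and let $\lambda_p$ be $p$ times Lebesgue measure on $G$. We claim that

$$\bar v(p)\le v_{\lambda_p}\le C\bar v(p)\ \text{ on }G,\qquad v_{\lambda_p}/\bar v(p)\to1\ \text{ locally uniformly in }G.\tag{6}$$

The lower bound is immediate from (5). For the upper bound, apply $f(q)^2\le\bar v(p)(\|f\|_H^2+p\|f\|_2^2)$ to the Stein extension of $f|_G$. This extension is bounded on both $L^2$ and $H^{\nu+1}$, by [17, Ch. VI] and interpolation.

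For the limit, take $\chi\in C_c^\infty(G)$ with $0\le\chi\le1$, and let $\mathcal M$ be the Fourier multiplier $\hat k^{-1/2}$, so that $\|f\|_H=\|\mathcal Mf\|_2$. The operator $[\mathcal M,\chi]\mathcal M^{-1}$ has Fourier kernel $O\big((1+|\xi-\xi'|)^{-3}(1+|\xi'|)^{-1}\big)$, so it is compact on $L^2$. Thus $\limsup\|\chi f_j\|_H\le\limsup\|f_j\|_H$ whenever $f_j\to0$ weakly in $H$. It follows that for each $\epsilon>0$,

$$\|\chi f\|_H^2\le(1+\epsilon)\|f\|_H^2+C_\epsilon\int_Gf^2 .$$

Indeed, otherwise there are unit vectors $f_j$ with $\int_Gf_j^2\to0$ and $\|\chi f_j\|_H^2>1+\epsilon$. Along a subsequence they converge weakly to some $f$ that vanishes on $G$. Since $\chi f_j=\chi(f_j-f)$ and $\limsup\|f_j-f\|_H\le1$, this is a contradiction. Wherever $\chi(q)=1$, we therefore have for $p\ge C_\epsilon/\epsilon$

$$f(q)^2\le\bar v(p)\big(\|\chi f\|_H^2+p\|\chi f\|_2^2\big)\le(1+\epsilon)\bar v(p)\Big(\|f\|_H^2+p\int_Gf^2\Big).$$

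This proves (6).

By (6) and dominated convergence,

$$F(\lambda_p)=\int_0^p\int_Gv_{\lambda_u}(q)\,dq\,du\sim c_\nu|G|\,p^{1-\theta}/(1-\theta).$$

By concavity, $F(\lambda)\le F(\lambda_p)+\int v_{\lambda_p}\,d(\lambda-\lambda_p)$, and (6) bounds the last integral above by $o(p^{1-\theta})$. Letting $G$ shrink to $\mathcal D$ proves (i).

(ii) Fix $g\in C_c^\infty(\mathbb R^2)$ and set $h=p^{-1/(2\nu+2)}$. For $q\in E$, use $f_q=p^{-\theta}g((\cdot-q)/h)$ in the second form of (5). For large $p$, every $f_q$ is supported in $U$, so Fubini's theorem gives $\int_E\int f_q^2\,d\lambda\,dq\le p|E|\,\|f_q\|_2^2$. After rescaling,

$$\frac{p^\theta}{|E|}\int_Ev_\lambda\ge2g(0)-\frac1{(2\pi)^2}\int\big(A^{-1}|\xi|^{2\nu+2}+1\big)|\hat g|^2\,d\xi-o(1).$$

Since $C_c^\infty$ is dense in $H$, the supremum over $g$ of the main term is $c_\nu$. ∎

## IV. PREDICTION ALGORITHM WITH AN INTERMITTENT DRONE

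### A. Algorithm description

The table gives PCC with known hyper-parameters and optional flights. The sequence $\beta_t$ is positive, non-decreasing and unbounded, and $b_t\triangleq\sqrt{\beta_t}$.

```
PCC with an intermittent drone
Initialization: sample at n arbitrary locations.
for t = 1, 2, ... do
    Form the surrogate  ψ_t = μ_{t-1} − b_t s_{t-1}.
    Move the robots to a configuration x_t computed from ψ_t.
    Sample at the n locations of the robots.
    If the drone flies, sample at a maximizer of s_{t-1}.
    Update μ_t and s_t.
```

The decision to fly and all tie-breaking may depend measurably on past data. We write $m_t$ for the number of flights up to step $t$. The algorithm of [1] has $m_t=t$, and its drone-free version has $m_t=0$. The following assumption is [1, Assumption IV.3], applied to the surrogate as it is there.

**Assumption IV.1.** *The configuration $\mathbf x_t$ minimizes $\ell(\psi_t,\cdot)$ over $\mathcal D^n$.*

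### B. Almost-sure analysis on a discrete domain

In this subsection we use the sequence of [1], namely $\beta_t=2\log(N\pi^2t^2/6\delta)$ with $\delta\in(0,1)$. A *vertex* is an extreme point of the convex hull of $\mathcal D$.

**Theorem IV.2.** *In the discrete setting and under Assumption IV.1, the following hold almost surely.*

*(i) If $m_t/\log t\to\infty$, then $r_t=0$ for all large $t$.*

*(ii) If $m_t/\log t\to0$, then at every large $t$ all robots stand on vertices. If moreover no site is equidistant from two vertices, then at every large $t$ the robots share a single vertex.*

*In case (ii) with $\phi>0$, the regret $R_T$ grows linearly if $n$ exceeds the number of vertices, or if $n\ge2$ and no site is equidistant from two vertices.*

We first record what happens when uncertainty dominates the surrogate.

**Lemma IV.3.** *In either setting, let $\mathbf x$ minimize $\ell(\mu-bs,\cdot)$, where $b>0$ and $s\ge0$ has $\|s\|_1>0$. Set $\rho=s/\|s\|_1$, $\bar q=\int q\rho$ and $\epsilon=2\Delta^2\|\mu\|_1/(b\|s\|_1)$. Then for all $i,j$,*

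$$|x_i-\bar q|^2\ge\max_{y\in\mathcal D}|y-\bar q|^2-\epsilon,\qquad\int\big||q-x_i|^2-|q-x_j|^2\big|\rho(q)\,dq\le2\epsilon .$$

*Proof:* Let $Q(y)\triangleq\int|q-y|^2\rho=|y-\bar q|^2+Q(\bar q)$. Comparing $\mathbf x$ with the configuration that places all robots at $y$, and using (1), gives $\ell(\rho,\mathbf x)\ge\max_yQ(y)-\epsilon$. Keeping only robots $i$ and $j$ gives

$$\ell(\rho,\mathbf x)\le\tfrac12\big(Q(x_i)+Q(x_j)\big)-\tfrac12\int\big||q-x_i|^2-|q-x_j|^2\big|\rho .$$

Both claims follow, the first by taking $i=j$. ∎

*Proof of Theorem IV.2:* Let $a_t\triangleq b_tS_{t-1}$. If $a_t\to0$, then $\psi_t\to\phi$ by Lemma III.1. As there are finitely many configurations, $\mathbf x_t$ is then eventually optimal for $\phi$.

For (i), some site receives at least $m_t/N$ flights, and it has maximal variance at the last of them. By (2), $S_t^2\le\sigma^2/(m_t/N-1)$ for large $t$. Hence $a_t\to0$.

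For (ii), we show that $a_t\to\infty$ by following the surrogate value $V_t\triangleq\ell(\psi_t,\mathbf x_t)$.

*Step 1: one-step inequality.* Since $V_{t+1}\le\ell(\psi_{t+1},\mathbf x_t)$,

$$V_t-V_{t+1}\ge-\ell(\mu_t-\mu_{t-1},\mathbf x_t)+(b_{t+1}-b_t)\,\ell(s_t,\mathbf x_t)-b_t\,\ell(s_{t-1}-s_t,\mathbf x_t).\tag{7}$$

We treat the three terms in turn.

The first term is a martingale difference, because $\mathbf x_t$ is $\mathcal F_{t-1}$-measurable. Since $\sum_t\mathbb E\|\mu_t-\mu_{t-1}\|_2^2\le\operatorname{tr}K$, its series converges almost surely.

For the second term, a maximizer of $s_t$ is either occupied or at distance at least $d$ from every robot. Therefore

$$\ell(s_t,\mathbf x_t)\ge d^2S_t-d^2\max_is_t(x_{t,i}).$$

If $t$ is the $j$-th step at which site $q$ is occupied, then $s_t(q)\le\sigma/\sqrt j$ and $b_{t+1}-b_t\le C/t\le C/j$. Hence

$$\sum_t(b_{t+1}-b_t)\max_is_t(x_{t,i})\le CN\sum_jj^{-3/2}<\infty .$$

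For the third term, process the samples of step $t$ one at a time. The weight $\min_i|q-x_{t,i}|^2$ vanishes at every site sampled by a robot, so (4) applies to all robot samples. This is the key point of the proof. Using (3) for the drone, and writing $W_t\triangleq\sum_qs_t(q)^2$ and $g_t\triangleq S_{t-1}/b_t$, we obtain

$$b_t\,\ell(s_{t-1}-s_t,\mathbf x_t)\le Ca_t(W_{t-1}-W_t)+Ca_t^2\,(m_t-m_{t-1})\,g_t .$$

*Step 2: summation.* Fix $L$ and suppose that $a_t\le L$ for $u\le t\le v$. Define

$$\Gamma(u,v)\triangleq\sum_{t=u}^v(b_{t+1}-b_t)S_t,\qquad\eta_u\triangleq\sup_{t\ge u}\frac{m_t}{\beta_t}.$$

The sequence $g_t$ is non-increasing. Summing by parts, bounding $m_t$ by $\eta_u\beta_t$, and summing by parts again gives

$$\sum_{t=u}^v(m_t-m_{t-1})g_t\le\eta_u\Big(\beta_ug_u+\sum_{t=u}^{v-1}(\beta_{t+1}-\beta_t)g_{t+1}\Big)\le\eta_u\big(L+2\Gamma(u,v)\big).$$

We have $\eta_u\to0$, and $W_t$ decreases to a limit. Summing (7), we conclude that there is a random $u_0(L)$ such that

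$$V_u-V_{v+1}\ge\tfrac12d^2\,\Gamma(u,v)-1\quad\text{whenever }u_0(L)\le u\le v\text{ and }\max_{u\le t\le v}a_t\le L.\tag{8}$$

*Step 3: divergence of $a_t$.* Every site is at distance at least $\Delta/2$ from one end of a diameter. Placing all robots at that end and using (1), we obtain

$$-\Delta^2(M+Na_t)\le V_t\le\Delta^2(M-a_t/4).\tag{9}$$

Suppose that $a_t\not\to\infty$. Then, for some $B$, we have $V_t\ge-B$ infinitely often.

If $V_t$ were unbounded below, there would be arbitrarily late $u\le v$ such that

$$V_u<-B-1,\qquad V_t\ge-B-1\ \ (u<t\le v+1),\qquad V_{v+1}\ge-B .$$

By (9), $a_t$ is bounded on $u<t\le v+1$, and (3) gives $a_u\le Ca_{u+1}$. These bounds do not depend on $(u,v)$. So (8) gives $V_u-V_{v+1}\ge-1$, a contradiction.

Thus $V_t$ and $a_t$ are bounded. In particular $S_t\to0$, and (8) gives $\Gamma(u,\infty)<\infty$. For $t>u$, monotonicity of $S_t$ gives

$$a_t\le b_uS_{t-1}+\Gamma(u,\infty).$$

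Letting $t\to\infty$ and then $u\to\infty$ shows that $a_t\to0$. Therefore $\mathbf x_t$ is eventually optimal for $\phi$.

Distinct sets of occupied sites almost surely have distinct costs, because $\phi$ has a probability density. The occupied set is thus eventually constant. Since $n<N$, some site is sampled by robots only finitely often. By (2), $a_t^2\ge c\beta_t/(C+m_t)\to\infty$, which contradicts $a_t\to0$. Hence $a_t\to\infty$.

*Step 4: collapse.* Lemma IV.3 now applies with $\epsilon\le2\Delta^2M/a_t\to0$. A site $x$ that is not a vertex is a convex combination $\sum_e\omega_ee$ of vertices, and

$$\sum_e\omega_e|e-\bar q|^2=|x-\bar q|^2+\sum_e\omega_e|e-x|^2 .\tag{10}$$

The last sum is at least $d^2$, so $x$ is unoccupied once $\epsilon<d^2$. If no site is equidistant from two vertices, the integral in Lemma IV.3 is bounded away from zero for distinct vertices $x_i,x_j$. The robots then coincide.

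Finally, if $\phi>0$, every configuration with fewer than $n$ distinct sites is strictly suboptimal. This gives the linear regret. ∎

### C. Almost-sure analysis on a continuous domain

Let $\beta_t$ be general again, and define

$$\bar s(m)\triangleq\sqrt{c_\nu}\,\Big(\frac{\sigma^2|\mathcal D|}m\Big)^{\theta/2},\qquad w_t\triangleq b_t\,\bar s(1+m_{t-1}).$$

Note that

$$w_t\to0\iff m_{t-1}/\beta_t^{1+1/\nu}\to\infty .$$

When $\beta_t$ is of order $\log t$, as in [1], the condition reads $m_t/(\log t)^{1+1/\nu}\to\infty$. Let $Z\subset\mathcal D$ be the closed set of limit points of the positions $x_{t,i}$, $1\le i\le n$. The main result of this subsection is as follows.

**Theorem IV.4.** *Consider the continuous Matérn setting, with either of the surrogates $\psi_t=\mu_{t-1}\mp b_ts_{t-1}$. The following hold almost surely.*

*(i) Suppose that $\mathbf x_t$ is a CVT of $\psi_t$ for all large $t$ and that $\mathbf x_t\to\mathbf x\in\Omega$. Then $\mathbf x$ is a CVT of $\phi$ if and only if $w_t\to0$.*

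*(ii) Under Assumption IV.1, if $\phi>0$, then $r_t\to0$ if and only if $w_t\to0$.*

Part (i) does not use Assumption IV.1. The next theorem describes the team at and below the threshold.

**Theorem IV.5.** *Consider the continuous Matérn setting with the minus sign, under Assumption IV.1. Statements (i) and (ii) hold almost surely.*

*(i) Suppose that $w_t\to w\in(0,\infty)$. If $|Z|=0$, then every limit point of $\mathbf x_t$ minimizes $\ell(\phi-w,\cdot)$. Moreover, there is a constant $C_0=C_0(n,\nu,\mathcal D)$ with the following property. If, for some $\mathbf x^w\in\mathcal D^n$ and $\alpha>C_0w$,*

$$\ell(\phi-w,\mathbf x)\ge\ell(\phi-w,\mathbf x^w)+\alpha\operatorname{dist}(\mathbf x,\mathbf x^w)^2\quad\text{for all }\mathbf x\in\mathcal D^n,$$

*then $\mathbf x_t\to\mathbf x^w$.*

*(ii) If $w_t\to\infty$, then either $Z=\mathcal D$ or $Z$ consists of extreme points of $\mathcal D$.*

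*(iii) If the schedule guarantees $w_t\ge w_0$ for all $t$, then $\mathbb P(Z=\mathcal D)\le C/w_0$, where $C$ does not depend on the schedule.*

The proofs use two lemmas. The first shows that the drone flattens the variance unless the robots roam over a set of positive area.

**Lemma IV.6.** *The following hold in every run.*

*(a) $S_t\le C\bar s(1+m_t)$.*

*(b) Let $E\subset\mathcal D$ be a closed disc and $U\supset E$ an open set containing at most $n_0$ robot samples up to step $t$. Then $\|s_t\|_1\ge c\,\bar s(1+m_t)$, where $c$ depends only on $E$, $U$, $n_0$ and the model.*

*(c) If $m_t\to\infty$, then $\limsup_t\|s_t/\bar s(m_t)-1\|_1\le C\sqrt{|Z|}$, where $C=C(\nu,\mathcal D)$.*

*Proof:* Let $y_j\le1$ be the value of $S_{t-1}^2$ at the step $t$ of the $j$-th flight. The sequence $y_j$ is non-increasing, and $S_t^2\le y_{m_t}$. Discarding the robots' samples can only increase variances. Lemma III.3(i), applied to the drone's samples, therefore gives

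$$\sum_{j\le m}\log(1+y_j/\sigma^2)\le(1+o(1))\frac{m\,\bar s(m)^2}{\sigma^2(1-\theta)} .\tag{11}$$

Hence $y_m\le C\bar s(m)^2$, which proves (a).

Lemma III.3(ii), with $p$ a large multiple of $1+m_t$, gives $\int_Es_t^2\ge c\,\bar s(1+m_t)^2$. Dividing by $S_t$ and using (a) proves (b).

For (c), set $\zeta=|Z|/|\mathcal D|$. Every compact $E\subset\mathcal D\setminus Z$ has a neighborhood containing only finitely many robot samples. Applying Lemma III.3(ii) and letting $E$ exhaust $\mathcal D\setminus Z$ gives

$$\liminf_t\frac1{|\mathcal D|}\int_{\mathcal D}\frac{s_t^2}{\bar s(m_t)^2}\ge(1-\zeta)^{1+\theta}\ge1-2\zeta .\tag{12}$$

In particular, $y_j\ge(1-2\zeta-o(1))\,\bar s(j)^2$. On the other hand, since $y_j\to0$, (11) gives

$$\sum_{j\le m}y_j\le(1+o(1))\,m\,\bar s(m)^2/(1-\theta).$$

Fix $\epsilon\in(0,\frac12]$. Subtract from this sum the terms with $j\le(1-\epsilon)m$, and bound the remaining terms below by $y_m$. This gives

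$$\limsup_m\frac{y_m}{\bar s(m)^2}\le\frac{1-(1-2\zeta)(1-\epsilon)^{1-\theta}}{(1-\theta)\epsilon}\le1+\frac{\epsilon+2\zeta/\epsilon}{1-\theta}.$$

Take $\epsilon=\sqrt\zeta/2$, or let $\epsilon\to0$ if $\zeta=0$. Then $s_t^2/\bar s(m_t)^2\le1+C\sqrt\zeta+o(1)$ everywhere, while (12) bounds its mean from below. Its $L^1$ distance from $1$ is thus at most $C\sqrt\zeta+o(1)$. The inequality $|\sqrt z-1|\le|z-1|$ completes the proof. ∎

The second lemma shows that a constant bias is never harmless.

**Lemma IV.7.** *Almost surely, no $\mathbf x\in\Omega$ is a CVT of both $\phi$ and the constant density $1$.*

*Proof:* We first show that the set $\mathcal C\subset\Omega$ of CVTs of $1$ is Lebesgue-null. For $n=1$ it is a point. For $n\ge2$, the cost $\ell(1,\cdot)$ is $C^2$ on $\Omega$, with off-diagonal Hessian blocks [18]

$$\frac2{|x_i-x_j|}\int_{\mathcal V_i\cap\mathcal V_j}(q-x_i)(q-x_j)^\intercal\,dq,$$

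where the integral is with respect to length. For a closest pair $i,j$, the common edge has positive length $l$. The entry of this block in the direction $x_j-x_i$ is $-l|x_i-x_j|/2\ne0$. So $\mathcal C$ is locally contained in a $C^1$ hypersurface.

We conclude with Bulinskaya's covering argument [19]. Fix a compact $\mathcal K\subset\Omega$. On $\mathcal K$, the map $\nabla\ell(\phi,\cdot)$ is Lipschitz with constant $C\|\phi\|_\infty$. Each $\nabla\ell(\phi,\mathbf x)$ is a nondegenerate Gaussian vector, because $\hat k>0$ and the $2n$ components of the functions $(x_i-q)\mathbf 1_{\mathcal V_i}(q)$ are linearly independent. By continuity, the probability densities of these vectors are uniformly bounded on $\mathcal K$.

The compact null set $\mathcal C\cap\mathcal K$ meets $o(\epsilon^{-2n})$ cubes of an $\epsilon$-grid. Choose a point of $\mathcal C\cap\mathcal K$ in each. If $\|\phi\|_\infty\le B$ and $\nabla\ell(\phi,\cdot)$ vanishes somewhere on $\mathcal C\cap\mathcal K$, then its norm is at most $CB\epsilon$ at a chosen point. This has probability $o(\epsilon^{-2n})\,O(\epsilon^{2n})\to0$. Countably many choices of $B$ and $\mathcal K$ exhaust all cases. ∎

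*Proof of Theorem IV.4:* If $w_t\to0$, then Lemmas IV.6(a) and III.1 give $\psi_t\to\phi$ uniformly. This proves the "if" part of (i). It also proves that of (ii), since $r_t\le2\Delta^2\|\psi_t-\phi\|_1$.

For the converse in (i), note that $Z$ is finite. We distinguish two cases.

Suppose first that $m_t\to\infty$ and that $w_t\to w\in(0,\infty]$ along a subsequence. By Lemma IV.6, along this subsequence

$$\psi_t/w_t\to\phi/w\mp1\quad\text{in }L^1,$$

where $\phi/\infty=0$. Passing to the limit in $\nabla\ell(\psi_t,\mathbf x_t)=0$ shows that $\mathbf x$ is a CVT of $\phi/w\mp1$. If it were also a CVT of $\phi$, it would be a CVT of $1$. Lemma IV.7 excludes this.

Suppose next that $m_t$ is bounded. The event that $m_t$ is bounded and $\mathbf x_t$ converges in $\Omega$ is $\mathcal F_\infty$-measurable, and so is the limit $\mathbf x$. Let $\mathcal L(f)$ be the first coordinate of $\nabla_{x_1}\ell(f,\mathbf x)$. The samples accumulate at only finitely many points. So there is a smooth bump $f$, supported in $\mathcal V_1$ and vanishing at every sample, with $\mathcal L(f)\ne0$. The formula (5) holds for any bounded linear functional in place of evaluation at $q$. Hence the variance of $\mathcal L$ under every $k_t$ is at least $\mathcal L(f)^2/\|f\|_H^2>0$. By Lemma III.1, given $\mathcal F_\infty$, the variable $\mathcal L(\phi)$ is a nondegenerate Gaussian. Thus $\mathbf x$ is almost surely not a CVT of $\phi$.

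For the converse in (ii), we use [20, Lemma 2.6]: a continuous Gaussian process on a compact metric space, whose increments between distinct points have nonzero variance, almost surely has a unique minimizer. Apply this to $\ell(\phi,\cdot)$ on nonempty sets of at most $n$ points, with the Hausdorff metric. The optimal set is then almost surely unique.

If $\phi>0$, this set consists of $n$ distinct centroids, so it defines a CVT $\mathbf x^*\in\Omega$. If $r_t\to0$, compactness gives $\mathbf x_t\to\mathbf x^*$. For large $t$, the minimizer $\mathbf x_t$ then lies in the open set $\Omega$, so it is a CVT of $\psi_t$. Part (i) yields $w_t\to0$. ∎

*Proof of Theorem IV.5:* (i) Since $\beta_t\to\infty$, we have $m_t\to\infty$. Let $e_t\triangleq\psi_t-(\phi-w)$. Lemmas IV.6 and III.1 give

$$\limsup_t\|e_t\|_1\le Cw\sqrt{|Z|}.$$

The first claim follows from (1). Under the growth condition, minimality of $\mathbf x_t$ and (1) give $\operatorname{dist}(\mathbf x_t,\mathbf x^w)\le2\Delta\|e_t\|_1/\alpha$. So $Z$ is covered by $n$ discs of radius $2\Delta Cw\sqrt{|Z|}/\alpha$. Therefore

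$$|Z|\le(C_0w/\alpha)^2|Z|,\qquad C_0\triangleq2\Delta C\sqrt{\pi n}.$$

If $\alpha>C_0w$, this forces $|Z|=0$, and then $\mathbf x_t\to\mathbf x^w$.

(ii) If $Z\ne\mathcal D$, some disc in $\mathcal D$ has a neighborhood containing finitely many robot samples. By Lemma IV.6(b), $b_t\|s_{t-1}\|_1\ge cw_t\to\infty$, so $\epsilon\to0$ in Lemma IV.3. Passing to subsequences along which $\bar q$ converges, every point of $Z$ is a farthest point of $\mathcal D$ from some point. By the identity (10), it is extreme.

(iii) Fix a closed disc $E$ inside an open disc $U\subset\mathcal D$ at distance $\eta>0$ from the boundary. For $x\in U$ and any $\bar q$,

$$\max_{y\in\mathcal D}|y-\bar q|^2\ge|x-\bar q|^2+\eta^2 .$$

Before the first step $t\ge1$ at which a robot is in $U$, this disc contains at most the $n$ initial robot samples. At that step, Lemmas IV.3 and IV.6(b) give $\eta^2\le CM/w_0$. Thus $Z=\mathcal D$ requires $M\ge cw_0$. Since $\|\mu_t\|_1$ is a submartingale with mean at most $\mathbb E\|\phi\|_1$, Doob's inequality proves (iii). ∎

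## V. EXAMPLES AND LIMITATIONS

The examples below are consequences of the theorems; we report no simulations.

*A rectangular arena.* Take a $32\times20$ unit grid and the squared-exponential kernel of [1]. No site is equidistant from two corners. For adjacent corners this follows from parity. For opposite corners it would require $31u=\pm19v$ with $u,v$ odd integers and $|v|\le19$, which is impossible. By Theorem IV.2, almost every drone-free run under Assumption IV.1 ends with the whole team stacked in a corner, whatever the noise level $\sigma>0$ and for every $n<640$.

A short experiment need not reveal this. With $\delta=0.01$, the weight $b_t$ grows only from about $5.7$ at $t=10$ to about $8.9$ at $t=10^6$. The remedy is cheap, since about $\log t\,\log\log t$ flights make the total regret finite. As noted in [1], a robot can make these trips itself. Each trip then adds at most $\Delta^2\|\phi\|_1$ to the regret.

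*The critical rate.* In the continuous setting, the schedule $m_t\sim\kappa\beta_t^{1+1/\nu}$ gives

$$w=\sqrt{c_\nu}\,(\sigma^2|\mathcal D|/\kappa)^{\theta/2}.$$

For one robot and $\phi>0$, the growth condition of Theorem IV.5 holds with $\alpha=\int(\phi-w)$ whenever this is positive. Let $q_\phi$ and $q_1$ be the centroids of $\phi$ and of $\mathcal D$. Almost surely, if $w$ is small enough relative to $\phi$, the robot converges to

$$q_\phi+\frac{w|\mathcal D|}{\int\phi-w|\mathcal D|}\,(q_\phi-q_1).$$

The density is learned perfectly, yet the robot stays displaced away from the center of the domain.

*Limitations.* The collapse results use Assumption IV.1 and a surrogate that may be negative. We do not claim them for a clipped surrogate or for the control law of [2], whose settled states are treated in Theorem IV.4(i). On a continuous domain below the threshold, we have not excluded the alternative $Z=\mathcal D$, in which the robots keep returning to every region. Theorem IV.5(iii) only bounds its probability, so there we prove almost-sure non-convergence, not almost-sure linear regret. The squared-exponential kernel on a continuous domain and estimated hyper-parameters remain open.
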